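# How Much Is Coupling Worth? Sharp Noise Bounds for Averaged Luenberger Observers with a Common Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected observers relax the tradeoff between convergence rate and noise amplification, and this has been credited to the terms that couple them. We determine what remains without coupling, when $N$ Luenberger observers of an observable linear time-invariant plant receive the same noisy measurement and their estimates are averaged. All error eigenvalues must have real part at most $-\sigma$. For large $\sigma$, up to factors depending only on the plant, the least $H_\infty$ noise gain is $\sigma^{n-1}$ for every $N$ if the plant has $n$ states and one output. With two or more independent outputs it is $(1+\sigma/N)^{\nu-1}$, where $\nu$ is the observability index. For these plants, averaging alone can therefore keep the noise gain bounded at every rate. We also show that their limits of averages are characterized by a single trace condition. When $\nu\ge2$, a bounded noise gain requires gain matrices exponential in $\sigma$ without coupling, whereas polynomial ones suffice with coupling.

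## 1 Introduction

Consider the plant
$$\dot x=Ax,\qquad y=Cx+m(t),\tag{1}$$
with state $x\in\mathbb R^n$, output $y\in\mathbb R^p$ and measurement noise $m$. Throughout, $(A,C)$ is observable, $C$ has rank $p$, and $\nu$ is the observability index.

A fast Luenberger observer for (1) amplifies $m$. To ease this tradeoff, Li and Sanfelice [1] introduced interconnected observers. Over an all-to-all graph with a common measurement, these are
$$\dot{\hat x}_i=A\hat x_i-\sum_{j=1}^NK_{ij}(C\hat x_j-y),\qquad \bar x=\frac1N\sum_{i=1}^N\hat x_i .\tag{2}$$
Deleting the terms with $j\ne i$ leaves what we call a *bank*:
$$\dot{\hat x}_i=A\hat x_i-K_i(C\hat x_i-y),\qquad \bar x=\frac1N\sum_{i=1}^N\hat x_i .\tag{3}$$

Section 2 of [1] states that a bank cannot reduce the effect of noise, and infers that the coupling terms are the key to the improvement. The supporting calculation [1, Appendix D] treats a scalar plant, two observers and constant noise.

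We settle the question for every observable plant. With one output, the statement is true up to a constant factor. With several outputs and $\nu\ge2$, it fails by an unbounded factor.

### 1.1 Related work

The closest work is [1]. Other uses of several observers combine the estimates with adaptive weights [2] or switch among them [3]. Dynamic observers [4] and the observers of [5] add states that interact with one another. The weights in (3) are constant and equal, and the members never interact. We know of no earlier description of what such averages can achieve.

Several of our tools are classical. The affine parametrization of unbiased estimators goes back to Goodwin and Middleton [6], and limitations derived from interpolation constraints are the subject of [7]. We use the Brunovský form and polynomial matrix descriptions [8], and the freedom left after multivariable pole placement [9]. The lower bounds use the Bernstein–Walsh argument and the three-lines and two-constants theorems [10]. Lemma 3 is an analogue of the fact that nilpotent matrices span the matrices of trace zero.

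### 1.2 Contributions

Rates are measured by eigenvalues, as in [1], and the noise gain is the $H_\infty$ norm from $m$ to $\bar x-x$.

1) For $p\ge2$, we characterize the limits of banks with a given rate $\sigma$ by one scalar condition (Theorem 4).

2) For large $\sigma$, we find the least noise gain of a bank with at most $N$ members and $|K_i|\le\bar K$, where $\bar K\ge\sigma^{2\nu}$ (Theorem 7). Up to factors depending only on the plant, it is
$$\sigma^{n-1}\quad\text{if }p=1,\qquad\qquad\Big(1+\frac{\sigma}{\min\{N,\log\bar K\}}\Big)^{\nu-1}\quad\text{if }p\ge2 .$$

3) We identify what coupling adds. Coupling in disjoint pairs already removes the trace condition (Corollary 10). All-to-all coupling gives a noise gain $O((1+\sigma/N)^{\nu-1})$ for every $p$, with gain matrices polynomial in $\sigma$ (Theorem 11).

### 1.3 Organization of the paper

Section 2 shows the mechanism on a third-order plant. Section 3 contains the results on banks. Section 4 compares banks with coupled observers and shows that the common measurement is essential. Two proofs are deferred to the appendices.

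## 2 Motivational Example

Take the double integrator $\dot x_1=x_2$, $\dot x_2=0$, with $x_1$ measured. A Luenberger observer with characteristic polynomial $q$ estimates the velocity through the filter $s\,q(0)/q(s)$. The eigenvalues determine this filter, and a bank can only form convex combinations of such filters.

Now append an unrelated constant, $\dot x_3=0$, and measure it as a second output. This sensor carries no information about the velocity. For $q=s^3+q_2s^2+q_1s+q_0$ and any $\theta\in\mathbb R$, both gains
$$K^\pm=\begin{bmatrix}q_2&\pm(q_1-\theta)\\ \theta&\pm q_0\\ \mp1&0\end{bmatrix}$$
give the characteristic polynomial $q$. The average of the two observers has transfer function
$$\frac1{q(s)}\begin{bmatrix}q(s)-s^3&0\\ s(q_0+\theta s)&0\\ 0&q_0+(q_1-\theta)s\end{bmatrix}.$$

The velocity filter now contains the term $\theta s^2/q(s)$, whose size and sign are free. A bank of such pairs can form arbitrary linear combinations of these terms, and so can cancel its own high-frequency response. Theorem 7 shows that the least noise gain has order $\sigma$ without the extra sensor, and order $1+\sigma/N$ with it.

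## 3 Banks of Uncoupled Observers

### 3.1 Notation and basic definitions

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the supremum over $\operatorname{Re}s>0$, and $\mathbf 1$ for a vector of ones. The letter $c$ denotes positive constants that depend only on $(A,C)$ and may change at each occurrence. The relation $\asymp$ means equality up to such factors.

Let $\mathcal H$ be the real Banach space of functions that are holomorphic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, real for real $s$, and zero at infinity. For an $n\times p$ transfer function $T$, put
$$\Phi_T(s)=(I-T(s)C)(sI-A)^{-1},\qquad \tau_T=\operatorname{tr}\Phi_T .$$
If the filter $T$ is applied to $y$ from rest, its estimation error has Laplace transform $Tm-\Phi_Tx(0)$. We call $T\in\mathcal H^{n\times p}$ an *observer* if $\Phi_T$ extends to an element of $\mathcal H^{n\times n}$. Its *noise gain* is $\|T\|$. Convergence of observers means uniform convergence of both $T$ and $\Phi_T$.

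The Luenberger observer with gain $K$ has
$$T_K=(sI-A+KC)^{-1}K,\qquad \Phi_{T_K}=(sI-A+KC)^{-1}.$$
A bank has $T=\frac1N\sum_iT_{K_i}$. More generally, (2) is a Luenberger observer for $N$ copies of the plant, and its $T$ and $\Phi_T$ are obtained by the *compression* $X\mapsto\frac1N(\mathbf 1^\top\otimes I)X(\mathbf 1\otimes I)$. System (2) or (3) *has rate $\sigma$* if all its $nN$ eigenvalues satisfy $\operatorname{Re}\lambda\le-\sigma$.

If $s$ is at distance at least one from the spectrum of $F\in\mathbb R^{n\times n}$, Schur triangularization gives
$$|(sI-F)^{-1}|\le n(1+2|F|)^{n-1}.\tag{4}$$

### 3.2 Preliminaries on observer coordinates

Apply the Brunovský form [8] to $(A+I,C)$. In suitable state and output coordinates, there is $K_0$ with $A-K_0C=J-I$, where $(J,C)$ consists of $p$ chains of integrators. Their lengths $\kappa_i$ satisfy $\sum\kappa_i=n$ and $\max\kappa_i=\nu$. Explicitly, the state basis $e_{i,l}$, $0\le l<\kappa_i$, and the output basis $e_i$ satisfy
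$$Je_{i,0}=0,\quad Ce_{i,0}=e_i,\qquad Je_{i,l}=e_{i,l-1},\quad Ce_{i,l}=0\quad(l\ge1).$$
This change of coordinates preserves $\tau_T$ and alters norms only by constant factors. Exact values of noise gains always refer to the original norms.

Define matrices $D$, $V$ and $M$ by
$$D(s)=\operatorname{diag}(s^{\kappa_i}),\qquad V(s)e_{i,l}=s^{\kappa_i-1-l}e_i,\qquad M(s)e_{i,l}=s^{-l}e_i .$$
Then $C(sI-J)^{-1}=D^{-1}V=M/s$. Put
$$T_0=T_{K_0},\qquad S_0=I-CT_0,\qquad R_L(s)=(sI-J+LC)^{-1}L .$$

**Lemma 1.** *The map $Q\mapsto T=T_0+QS_0$ is an affine homeomorphism from $\mathcal H^{n\times p}$ onto the set of observers, and*
$$(s+1)\tau_T(s)=n-\operatorname{tr}\big(Q(s)M(s+1)\big).\tag{5}$$
*The gain $K_0+L$ corresponds to $Q(s)=R_L(s+1)$.*

**Proof.** Let $\Phi_0=((s+1)I-J)^{-1}$. We have $S_0C(sI-A)^{-1}=C\Phi_0$ and $(sI-A)^{-1}K_0S_0=T_0$. The first identity gives $\Phi_T=\Phi_0-QC\Phi_0$, and hence (5). The two together show that the inverse map is $Q=T-\Phi_TK_0$. The last claim follows from this formula. ∎

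Let $P_L=D+VL$. As $L$ varies, $P_L$ runs through all real polynomial matrices whose $i$th row differs from that of $D$ by terms of degree less than $\kappa_i$. Moreover,
$$\det P_L=\det(sI-J+LC),\qquad V(z)(sI-J+LC)=P_L(z)C+(s-z)V(z).$$
Taking $z=s$ gives $C(sI-J+LC)^{-1}=P_L^{-1}V$. Multiplying the identity for general $z$ by $R_L(s)$ on the right then gives
$$(s-z)V(z)R_L(s)=P_L(z)P_L(s)^{-1}D(s)-D(z).\tag{6}$$
The entries of $R_L(s)$ are the coefficients of the polynomial $z\mapsto V(z)R_L(s)$.

Finally, let $b\ge1$ and $\Lambda e_{i,l}=b^le_{i,l}$. Then $J-b\Lambda LC=b\Lambda(J-LC)\Lambda^{-1}$, so
$$K=K_0+b\Lambda L\quad\Longrightarrow\quad T_K(s)=T_0(s)+\Lambda R_L\Big(\frac{s+1}b\Big)S_0(s).\tag{7}$$
Thus a bank for $(J,C)$ with rate $d$ and noise gain at most $c$ yields a bank for $(A,C)$ with rate $bd$, noise gain at most $cb^{\nu-1}$, and $|K_i|\le cb^\nu(1+|L_i|)$. Applying (7) to $N$ copies of the plant gives the same conclusion for (2).

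### 3.3 Basic properties with two or more outputs

Call $\iota=(i,j,v)$ an *admissible triple* if $i\ne j$, $v\in\mathbb R^n$, and
$$V(s)v=\alpha(s)e_i+\beta(s)e_j,$$
where $\alpha$ is monic of degree $\kappa_i-1$ and coprime to $\beta$. For such a triple, set
$$k_\iota=\kappa_i+\kappa_j-1,\qquad \Omega_{ij}=e_ie_j^\top-e_je_i^\top,\qquad G_\iota(s)=vv^\top M(s)^\top\Omega_{ij}.$$
The next lemma finds whole straight lines of transfer functions along which the eigenvalues do not move.

**Lemma 2.** *Fix an admissible triple $\iota$ and write $k=k_\iota$. Let $r$ and $\chi_h$, $h\ne i,j$, be monic polynomials with real roots, of degrees $k+1$ and $\kappa_h$. There is an affine family $L(t)$, $t\in\mathbb R$, with $\det P_{L(t)}=r\prod_h\chi_h$ and*
$$R_{L(t)}(s)=R_{L(0)}(s)+t\,\frac{s^k}{r(s)}\,G_\iota(s).\tag{8}$$
*If all the roots lie in $[-3d,-2d]$ with $d\ge1$, then $|L(t)|\le cd^n(1+|t|)$, and $|R_{L(0)}(s)|\le c$ for $|s|\le1$. Here $c$ may also depend on $\iota$.*

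**Proof.** Write $r=(s-\lambda)\tilde r$ and solve $\alpha f-\beta g=\tilde r$ with $\deg g<\deg\alpha$. Then $f$ is monic of degree $\kappa_j$. Let $\tilde P_t$ be block diagonal, with entries $\chi_h$ for $h\ne i,j$ and with the block
$$\Pi_t(s)=\begin{bmatrix}(s-\lambda)\alpha&g+t\alpha\\ (s-\lambda)\beta&f+t\beta\end{bmatrix}$$
in rows and columns $i,j$. This block has determinant $r$.

Let $\beta_0$ be the coefficient of $s^{\kappa_j-1}$ in $\beta$. Subtracting $\beta_0$ times column $j$ from column $i$ turns $\tilde P_t$ into a matrix of the form $P_{L(t)}$. This operation changes neither the determinant nor $\tilde P_t(z)\tilde P_t(s)^{-1}$. Direct multiplication gives
$$\Pi_t(z)\operatorname{adj}\Pi_t(s)=\Pi_0(z)\operatorname{adj}\Pi_0(s)+t(s-z)\begin{bmatrix}\alpha(z)\\ \beta(z)\end{bmatrix}\begin{bmatrix}-\beta(s)&\alpha(s)\end{bmatrix}.$$
By (6), $R_{L(t)}-R_{L(0)}=t\,vv^\top V^\top\Omega_{ij}D/r$. Since $V^\top\Omega_{ij}D=s^kM^\top\Omega_{ij}$, this is (8).

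For the bounds, note that $(f,g)$ depends linearly on $\tilde r$. The two columns of $\Pi_0$ therefore have coefficients of size $O(d)$ and $O(d^k)$, and the bound on $L(t)$ follows.

Let $|s|\le1$ and $|z|=2$. Each entry of $\Pi_0(z)\operatorname{adj}\Pi_0(s)$ is a sum of products with one factor from each column, so it is $O(d^{k+1})$. Also $|r(s)|\ge d^{k+1}$ and $|\chi_h(z)/\chi_h(s)|\le5^n$. Hence the right side of (6) is bounded, and Cauchy's estimate in $z$ bounds $R_{L(0)}(s)$. ∎

These lines generate every direction except the trace. Let $E=e_{1,0}e_1^\top$, so that $\operatorname{tr}(EM)=1$.

**Lemma 3.** *Let $p\ge2$. There are a finite set $\mathcal I$ of admissible triples and $p\times n$ matrices $Y_\iota$ over $\mathbb R[1/s]$ such that every $n\times p$ matrix $X$ satisfies*
$$X-\operatorname{tr}(XM)E=\sum_{\iota\in\mathcal I}\operatorname{tr}(XY_\iota)\,G_\iota .\tag{9}$$

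**Proof.** Fix $i\ne j$. Scalar multiples of admissible vectors $v$ are dense in the span of chains $i$ and $j$. Hence finitely many of the matrices $vv^\top$ span all symmetric matrices $Z$ supported on these chains. Collect such triples, for all ordered pairs $(i,j)$, in $\mathcal I$.

Let $\mathcal M$ be the $\mathbb R[1/s]$-module generated by the $G_\iota$. It contains each $ZM^\top\Omega_{ij}$. The choices $Z=e_{i,l}e_{i,0}^\top+e_{i,0}e_{i,l}^\top$ and $Z=e_{i,l}e_{j,0}^\top+e_{j,0}e_{i,l}^\top$ give
$$e_{i,l}e_j^\top+s^{-l}e_{i,0}e_j^\top\in\mathcal M,\qquad s^{-l}e_{j,0}e_j^\top-e_{i,l}e_i^\top\in\mathcal M .$$
Use these first with $l=0$ and then with general $l$. Modulo $\mathcal M$, we obtain $e_{i,l}e_j^\top\equiv0$ for $j\ne i$, and $e_{i,l}e_i^\top\equiv s^{-l}E$. So $X\equiv\operatorname{tr}(XM)E$ for every basis matrix $X$, and (9) follows by linearity. ∎

### 3.4 Trace characterization of the limits of banks

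**Theorem 4.** *Let $p\ge2$ and $\sigma>0$. An observer $T$ is a limit of banks with rate $\sigma$ if and only if*
$$\tau_T(s)=\int\frac{d\mu(\lambda)}{s-\lambda}\tag{10}$$
*for a positive measure $\mu$ of mass $n$ on $\{\operatorname{Re}\lambda\le-\sigma\}$ that is invariant under conjugation and, if $n$ is odd, satisfies $\mu(\mathbb R)\ge1$.*

The rate thus constrains only the trace of $\Phi_T$. The individual entries of a limit may have arbitrarily slow poles.

**Proof.** Call a measure with the listed properties *allowed*.

*Necessity.* A bank satisfies (10) with the average of the eigenvalue counting measures of its members, which is allowed. Given banks converging to $T$, pass to a vaguely convergent subsequence of these measures. The kernel in (10) vanishes as $\lambda\to\infty$, so the limit $\mu$ represents $\tau_T$.

By (5), $s\tau_T(s)\to n$ as $s\to+\infty$. Hence $\mu$ has mass $n$, and the convergence is weak. The remaining properties pass to the limit because $\mathbb R$ is closed.

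*Sufficiency, step 1: only the trace matters.* Let $\mathcal Q$ be the closure of the set of parameters $Q$ of banks with rate $\sigma$. It is convex, since members may be repeated. A closed convex set that contains a line is invariant under translation along it. The directions of such lines form a closed subspace $\mathcal W$.

Fix $\iota\in\mathcal I$ and $k=k_\iota$. By Lemmas 1 and 2, $\mathcal W$ contains $f(s)G_\iota(s+1)$ whenever
$$f(s)=\frac{(s+1)^k}{(s+u_0)\cdots(s+u_k)},\qquad u_0,\dots,u_k\ge\sigma .$$

We claim that these $f$ span a dense subspace of $\mathcal H$. Let a continuous functional $\psi$ annihilate them. The function $\varphi(u)=\psi(1/(s+u))$ is real analytic for $u>0$. By partial fractions, all $k$th divided differences of $(1-u)^k\varphi(u)$ vanish on $[\sigma,\infty)$. By analyticity, this product is a polynomial of degree less than $k$ on $(0,\infty)$. It has a zero of order $k$ at $u=1$, so $\varphi=0$.

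Differentiating at $u=1$ shows that $\psi$ annihilates $(s+1)^{-l}$ for all $l\ge1$. These functions span a dense subspace of $\mathcal H$, by the density of polynomials in the disc algebra. The claim follows from the Hahn–Banach theorem.

Lemma 3 now gives $Q-\operatorname{tr}(QM(\cdot+1))E\in\mathcal W$ for every $Q\in\mathcal H^{n\times p}$. By (5), $T$ is therefore a limit of banks exactly when $n-(s+1)\tau_T$ lies in the closed convex set
$$\Theta=\{\theta\in\mathcal H:\theta E\in\mathcal Q\}.$$

*Step 2: every allowed trace occurs.* Put $\theta_\mu=n-(s+1)\int(s-\lambda)^{-1}d\mu$. By pole placement, $\theta_\mu\in\Theta$ for allowed measures of the form $\lfloor n/2\rfloor(\delta_\lambda+\delta_{\bar\lambda})$, with one real unit atom added if $n$ is odd. Every compactly supported allowed measure is a mixture of these, so it also has $\theta_\mu\in\Theta$.

Now let $\mu$ be as in (10). For $\rho\ge1$ define the cutoff $w_\rho(\lambda)=\min\{1,(2-|\lambda|/\rho)_+\}$. Let $\mu_\rho$ be $w_\rho\mu$ with the missing mass placed at $-\sigma$. This measure is allowed and compactly supported. Since $w_\rho$ is $1/\rho$-Lipschitz,
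$$\Big|\int\frac{w_\rho(\lambda)\,d\mu(\lambda)}{s-\lambda}-w_\rho(s)\tau_T(s)\Big|\le\frac n\rho .$$
We use this estimate for $|s|\le4\rho$. For $|s|\ge4\rho$, the integral has modulus at most $2n/|s|$.

As $(s+1)\tau_T$ is bounded, the functions $\theta_{\mu_\rho}$ are uniformly bounded on $\operatorname{Re}s\ge0$. They converge there pointwise to $\theta_\mu\in\mathcal H$, and hence weakly, by dominated convergence. Closed convex sets are weakly closed, so $\theta_\mu\in\Theta$. ∎

Let $\gamma(\sigma)$ be the infimum of the noise gains of all banks with rate $\sigma$. It is nondecreasing in $\sigma$. Define
$$\gamma_0=\inf\{\|T\|:\ T\in H_\infty^{n\times p},\ \Phi_T\in H_\infty^{n\times n},\ \tau_T\equiv0\},$$
where $T$ is real for real $s$ but need not vanish at infinity.

**Corollary 5.** *Let $p\ge2$. Then $\gamma(\sigma)\le\gamma_0<\infty$ for all $\sigma>0$. Moreover, $\lim_{\sigma\to\infty}\gamma(\sigma)\ge n/|C|_*$, where $|C|_*$ is the sum of the singular values of $C$. If $A$ has no eigenvalue on the imaginary axis, the limit equals $\gamma_0$.*

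**Proof.** By the identities in Lemma 1, the functions admitted in $\gamma_0$ are $T=T_0+QS_0$ with $Q\in H_\infty^{n\times p}$ and $\operatorname{tr}(QM(\cdot+1))=n$. The choice $Q=nE$ shows that $\gamma_0<\infty$.

Given any such $Q$, put
$$Q_\varepsilon(s)=Q(s+\varepsilon)+\big[n-\operatorname{tr}\big(Q(s+\varepsilon)M(s+1)\big)\big]E .$$
The functions $T_0$, $S_0$ and $M(\cdot+1)$ are Lipschitz on the right half-plane. Hence $\|T_0+Q_\varepsilon S_0\|\le\|T\|+O(\varepsilon)$. For $u\ge\max\{1,\sigma\}$, the parameter $\frac{u-1}{s+u}Q_\varepsilon\in\mathcal H^{n\times p}$ defines the observer
$$\frac{u-1}{s+u}(T_0+Q_\varepsilon S_0)+\frac{s+1}{s+u}T_0 .$$
Its function $\tau$ is $n/(s+u)$, so Theorem 4 applies. Its norm is at most $\|T\|+O(\varepsilon)+O(1/u)$. Thus $\gamma(\sigma)\le\gamma_0$.

Conversely, take nearly optimal banks with $\sigma\to\infty$. By Montel's theorem, a subsequence converges locally uniformly to some $T$ with $\|T\|\le\lim\gamma(\sigma)$. A bank has $\|\tau\|\le n/\sigma$, so $\tau_T\equiv0$. This forces $\operatorname{tr}(T(s)C)\to n$ as $s\to+\infty$, whence $\|T\|\,|C|_*\ge n$.

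By the maximum principle, $\Phi_T$ is holomorphic for $\operatorname{Re}s>0$. If $A$ has no imaginary eigenvalue, $\Phi_T$ is also bounded, and so $\|T\|\ge\gamma_0$. ∎

**Example 6.** Consider a point moving at constant velocity in the plane, with its position measured. This plant is two double integrators, so $n/|C|_*=2$. On each axis take
$$T=\begin{bmatrix}2-h\\ sh\end{bmatrix},\qquad h=1-\frac{s^2}{(s+\varepsilon)^2},\qquad \Phi_T=\begin{bmatrix}(h-1)/s&(h-1)/s^2\\ -h&(1-h)/s\end{bmatrix}.$$
Then $\Phi_T$ is stable with zero trace, $\|2-h\|\le2$, and $\|sh\|\le2\varepsilon$. Hence $\gamma(\sigma)\le2$ at every rate, and $\gamma(\sigma)\to2$ as $\sigma\to\infty$.

By the next theorem, the best single observer has noise gain of order $\sigma$. So does the best bank that treats the two axes separately.

### 3.5 Optimal noise gain under constraints on rate and size

Let $\gamma(\sigma,N,\bar K)$ be the infimum of the noise gains of banks with rate $\sigma$, at most $N$ members, and $|K_i|\le\bar K$. The value $\bar K=\infty$ is permitted.

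**Theorem 7.** *There is $\sigma_0$, depending only on $(A,C)$, such that for all $\sigma\ge\sigma_0$, $N\ge1$ and $\bar K\ge\sigma^{2\nu}$,*
$$\gamma(\sigma,N,\bar K)\asymp\begin{cases}\sigma^{n-1},&p=1,\\[2pt] (1+\sigma/N_*)^{\nu-1},&p\ge2,\end{cases}\qquad N_*=\min\{N,\log\bar K\}.$$

#### 3.5.1 Proof of the lower bounds

Put $a=1+|A|$ and assume $\sigma\ge8a$. Let $T$ be a bank satisfying the constraints, and let $\gamma=\|T\|$.

*Step 1: $T$ is large on circles.* Let $2a\le\rho\le\sigma/2$. Choose a unit vector $x$ with $CA^lx=0$ for $l<\nu-1$. Since $\Phi_T$ is holomorphic for $|s|\le\rho$,
$$x=\frac1{2\pi\mathrm i}\oint_{|s|=\rho}T(s)C(sI-A)^{-1}x\,ds .$$
On this circle, $|C(sI-A)^{-1}x|\le2|C|a^{\nu-1}\rho^{-\nu}$. Therefore
$$\max_{|s|=\rho}|T(s)|\ge c\rho^{\nu-1}.\tag{11}$$

*Step 2: a constant lower bound.* At $s=2a$ we have $\operatorname{tr}(sI-A)^{-1}\ge n/(3a)$ and $|\tau_T(s)|\le n/(6a)$. The difference of these traces is $\operatorname{tr}(TC(sI-A)^{-1})$, whose modulus is at most $n\gamma|C|/a$. Hence
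$$\gamma\ge\frac1{6|C|}.\tag{12}$$

*Step 3: $|T(s)|\le c\gamma$ for $|s|\le\rho:=\sigma/(2N_*)$.* Only $\operatorname{Re}s<0$ needs an argument.

Suppose first that $N_*=N$. Form the function $T(s)\prod_\lambda\frac{s-\lambda}{s+\bar\lambda}$, with the product over the eigenvalues of all members. It is bounded and holomorphic in the left half-plane, so its norm there is at most $\gamma$. Thus
$$|T(s)|\le\gamma\Big(\frac{\sigma+\rho}{\sigma-\rho}\Big)^{nN}\le e^{2n}\gamma .$$

Suppose instead that $N_*=\log\bar K$. By (4) and (12), $|T|\le\gamma\bar K^{c}$ for $\operatorname{Re}s\ge-\sigma/2$. The three-lines theorem then gives $|T(s)|\le\gamma\bar K^{2c\rho/\sigma}=e^c\gamma$.

Combine Step 3 with (11) when $\rho\ge2a$, and use (12) otherwise. This yields $\gamma\ge c(1+\sigma/N_*)^{\nu-1}$.

*Step 4: one output.* Here $\nu=n$. For a member with gain $K_0+L$, the scalar polynomial $P_L$ has roots of modulus at least $\sigma-1\ge7\sigma/8$. Hence $|P_L(z)/P_L(s)|\le7^n$ for $|s|\le5\sigma/8$ and $|z|=3\sigma/4$. By (6) and Cauchy's estimate, $|R_L(s)|\le c\sigma^{n-1}$ for these $s$.

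Lemma 1 transfers this bound to $T_{K_0+L}$ on the circle $|s|=\sigma/2$. The bound survives averaging, and extends to the disc by the maximum principle.

So $F(s)=\sigma^{1-n}T(\sigma s)$ is bounded on $|s|\le1/2$ by a constant $c_1$ independent of the bank. On the right half of this disc it is bounded by $\varepsilon=\gamma\sigma^{1-n}$. If $\varepsilon\le c_1$, the two-constants theorem on the left half-disc gives
$$|F(s)|\le c_1^{1-\vartheta}\varepsilon^{\vartheta}\qquad(|s|\le1/4),$$
with an absolute constant $\vartheta>0$. Comparison with (11) at $\rho=\sigma/4$ gives $\varepsilon\ge c$. In either case, $\gamma\ge c\sigma^{n-1}$. ∎

#### 3.5.2 Design of banks that attain the bounds

We need an interpolation result, proved in Appendix A. Let $\mathcal U=\{\operatorname{Re}s\ge0\}\cup\{|s|\le1\}$.

**Lemma 8.** *For each integer $k_0\ge1$ there are $d_0$ and $c_0$ with the following property. Let $d\ge d_0$ and $\Delta(s)=\prod_{l=1}^d(s+u_l)$, with all $u_l\in[2d,3d]$. Let $F$ be holomorphic on the closed unit disc, real for real $s$, and bounded by one. Then some real strictly proper function $H$ with denominator $\Delta$ satisfies*
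$$H-F=O(s^{k_0})\ \text{ at }0,\qquad |H(s)|\le\frac{c_0}{1+|s|}\ \text{ on }\mathcal U .$$

**Proposition 9.** *Let $p\ge2$. For every sufficiently large integer $d$, the plant $(J,C)$ has a bank with rate $d$, at most $cd$ members, gains $|L_i|\le e^{cd}$, and noise gain at most $c$.*

**Proof.** Take $u_l=2d+l$ for $1\le l\le d$. Let $\mathcal R$ be the space of real strictly proper functions with denominator $\Delta$.

*The members.* For each $\iota\in\mathcal I$ and $1\le l\le d-k_\iota$, apply Lemma 2 with
$$r=r_{\iota,l}=(s+u_l)\cdots(s+u_{l+k_\iota}),$$
choosing the $\chi_h$ so that $r\prod_h\chi_h$ divides $\Delta$. This gives $N'\le|\mathcal I|d$ members, each with rate $d$ and a free parameter $t_{\iota,l}$. Let $\bar R\in\mathcal R^{n\times p}$ be their average transfer function when all parameters vanish. By Lemma 2, $|\bar R|\le c$ on the unit disc.

*The parameters.* Let $k_0$ be $n$ plus the largest degree in $1/s$ of the $Y_\iota$. Applying Lemma 8 to the entries of $\bar R$, we obtain $H\in\mathcal R^{n\times p}$ with $|H|\le c$ on $\mathcal U$ and $X:=H-\bar R=O(s^{k_0})$. Then
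$$F_\iota=s^{-k_\iota}\operatorname{tr}(XY_\iota)$$
is a polynomial of degree less than $d-k_\iota$ divided by $\Delta$.

The $d-k_\iota$ functions $1/r_{\iota,l}$ have the same form. They are independent, because each has a pole absent from all later ones. Hence there are real parameters with
$$F_\iota=\frac1{N'}\sum_l\frac{t_{\iota,l}}{r_{\iota,l}} .$$
By (8) and (9), the resulting bank has transfer function
$$R=\bar R+X-\operatorname{tr}(XM)E=H+\big(\operatorname{tr}(\bar RM)-\operatorname{tr}(HM)\big)E.\tag{13}$$

*The noise gain.* Each member satisfies
$$\operatorname{tr}(R_LM)=n-s\operatorname{tr}(sI-J+LC)^{-1}=\sum\frac{u}{s+u},$$
where $-u$ runs over its eigenvalues. Therefore $|\operatorname{tr}(\bar RM)|\le2n$ on $\mathcal U$. By (13), $|R|\le c$ on $\mathcal U\cap\{|s|\ge1\}$. The maximum principle extends this to the unit disc, so $\|R\|\le c$.

*The gain matrices.* By (4) and Lemma 2, $|F_\iota|\le d^c$ on $\mathcal U\cap\{|s|\ge1\}$, and hence on $\mathcal U$. Put $B(s)=\Delta(-s)/\Delta(s)$. The function $F_\iota/B$ is bounded and holomorphic in the left half-plane, so it is at most $d^c$ there. The residue of $F_\iota$ at $-u_l$ therefore has modulus at most
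$$d^c\,|\operatorname{res}_{-u_l}B|\le d^c\frac{(6d)^d}{(l-1)!\,(d-l)!}\le e^{cd}.$$

Write $k=k_\iota$. We have
$$\frac1{r_{\iota,l}}=\frac1{k!}\sum_{j=0}^k\binom kj\frac{(-1)^j}{s+u_{l+j}} .$$
So the residues are $1/(N'k!)$ times the $k$th backward differences of the sequence $(t_{\iota,l})_l$, extended by zeros. Summing $k$ times gives $|t_{\iota,l}|\le e^{cd}$, and Lemma 2 bounds the gains. ∎

**Proof of the upper bounds in Theorem 7.** Apply (7) with $b=\sigma$ to one fixed observer of rate one for $(J,C)$. The resulting observer has noise gain at most $c\sigma^{\nu-1}$ and $|K|\le c\sigma^\nu\le\bar K$. This settles $p=1$.

For $p\ge2$, take $d=\lfloor\varepsilon\min\{N_*,\sigma\}\rfloor$ with a small constant $\varepsilon>0$. If $d$ is too small for Proposition 9, then $\min\{N_*,\sigma\}\le c$, and the single observer suffices.

Otherwise, apply (7) with $b=\sigma/d$ to the bank of Proposition 9. For small $\varepsilon$ and large $\sigma_0$, it has at most $N$ members, and
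$$|K_i|\le c\sigma^\nu e^{cd}\le c\bar K^{3/4}\le\bar K .$$
Its rate is $\sigma$, and its noise gain is at most $cb^{\nu-1}\le c(1+\sigma/N_*)^{\nu-1}$. ∎

## 4 Discussion

### 4.1 Coupling in pairs

**Corollary 10.** *Let $p\ge1$ and $\sigma>0$. Every observer $T$ is a limit of systems (2) with rate $\sigma$ in which the gains $K_{ij}$ couple the agents only in disjoint pairs.*

**Proof.** A coupled pair is a Luenberger observer for two copies of the plant, which have $2p\ge2$ outputs. By (5), a parameter of the form $fE$ with $f\in\mathcal H$ gives an observer $T'$ with $\tau_{T'}=2n/(s+\sigma)-\tau_T$.

Let $\Pi=\frac12\mathbf 1\mathbf 1^\top\in\mathbb R^{2\times2}$. Then $\Pi\otimes T+(I-\Pi)\otimes T'$ is an observer for the doubled plant, and its function $\tau$ is $2n/(s+\sigma)$. By Theorem 4, it is a limit of banks for that plant. Its compression is $T$. ∎

In Example 6, every observer has $\|T\|\ge1$, because $T(0)$ must reproduce constant positions. The slow Luenberger gains $(\varepsilon,\varepsilon^3)^\top$ on each axis approach this value. By Corollary 10, the infimum with coupling is $1$ at every rate. For this plant, as $\sigma\to\infty$, coupling improves the best noise gain by exactly a factor of two.

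### 4.2 Comparison with all-to-all interconnected observers

**Theorem 11.** *Let $p\ge1$ and $N\ge1$, and let $\sigma$ exceed a constant depending only on $(A,C)$. Some system (2) with at most $N$ agents has rate $\sigma$, gains $|K_{ij}|\le\sigma^c$, and noise gain at most $c(1+\sigma/N)^{\nu-1}$. If $N\le\sigma/(4+4|A|)$, this noise gain is optimal up to a constant factor among all systems (2) with rate $\sigma$ and at most $N$ agents.*

**Proof.** See Appendix B. ∎

For $p\ge2$ and $N$ in this range, banks with unrestricted gains therefore match all-to-all networks up to a constant factor. The difference lies in the gain matrices. If $\nu\ge2$, Theorem 7 shows that a bank with bounded noise gain needs $\max_i|K_i|\ge e^{c'\sigma}$ for large $\sigma$, where $c'>0$ depends on the plant and the bound. With coupling, polynomial size suffices.

### 4.3 Separate measurement noises

The improvement achieved by a bank comes from cancellation, which requires a shared measurement. Suppose instead that member $i$ has its own noise $m_i$. The global gain of [1], from $(m_1,\dots,m_N)$ to $N$ copies of $\bar x-x$, is then
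$$\sup_\omega\Big|\frac1N\sum_iT_{K_i}(\mathrm i\omega)T_{K_i}(\mathrm i\omega)^*\Big|^{1/2}.$$
For large $\sigma$, this is at least $c\sigma^{\nu-1}$ for every $N$.

To see this, let $q$ be the characteristic polynomial of a member. Then $qT_K$ is a polynomial of degree less than $n$, and $2^{-n}\le|q(s)/q(0)|\le2^n$ for $|s|\le\sigma/2$. Apply (11) with $\rho=\sigma/2$, together with the equivalence of norms on such polynomials in $s/\sigma$. It follows that the mean of $|T_K(\mathrm i\omega)|^2$ over $|\omega|\le\sigma/2$ is at least $c\sigma^{2\nu-2}$. Averaging over the members and taking traces proves the claim.

## 5 Conclusion

With a common measurement, the value of coupling depends on the number of outputs. With one output, averaging improves on the best Luenberger observer by at most a constant factor at high rates. With several outputs, averaging is limited only by a trace condition and can keep the noise gain bounded at every rate. When $\nu\ge2$, this requires exponentially large gain matrices, which coupling avoids. These statements concern eigenvalue rates and $H_\infty$ gains, and we claim no improvement of transients.

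## References

[1] Y. Li and R. G. Sanfelice, "Interconnected observers for robust decentralized estimation with performance guarantees and optimized connectivity graph," technical report, arXiv:1503.08706, 2015.

[2] K. Esfandiari and M. Shakarami, "Output feedback controllers based on a bank of high-gain observers: robustness analysis against measurement noise," arXiv:1903.01738, 2019.

[3] E. Petri, R. Postoyan, D. Astolfi, D. Nešić and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.

[4] J.-K. Park, D.-R. Shin and T.-M. Chung, "Dynamic observers for linear time-invariant systems," *Automatica*, vol. 38, 2002.

[5] D. Astolfi and L. Marconi, "A high-gain nonlinear observer with limited gain power," arXiv:1501.04330, 2015.

[6] G. C. Goodwin and R. H. Middleton, "The class of all stable unbiased state estimators," *Systems & Control Letters*, vol. 13, 1989.

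[7] M. M. Seron, J. H. Braslavsky and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*, Springer, 1997.

[8] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[9] B. C. Moore, "On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

[10] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

## Appendix A: Proof of Lemma 8

The function $B(s)=\Delta(-s)/\Delta(s)=\sum_jB_js^j$ satisfies $|B|\le e^2$ on $\mathcal U$. Uniformly on the unit disc,
$$B(s)=e^{-\theta s}+O(d^{-2}),\qquad \theta=2\sum_l\frac1{u_l}\in[2/3,1].$$
For $1\le l\le k_0$, let
$$H_l(s)=s^{-l}\Big(B(s)-\sum_{j<l}B_js^j\Big).$$
These functions are real and strictly proper, with denominator $\Delta$. They are $O(1/(1+|s|))$ on $\mathcal U$, uniformly in $d$ and the $u_l$. This is immediate for $|s|\ge1$, and follows on the disc from the maximum principle.

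Their first $k_0$ Taylor coefficients form the matrix $(B_{l+j})$, with $1\le l\le k_0$ and $0\le j<k_0$. Its entries are within $O(d^{-2})$ of
$$\frac{(-\theta)^{l+j}}{(l+j)!}=(-\theta)^{l+j}\int_0^1\frac{(1-t)^{l-1}}{(l-1)!}\,\frac{t^j}{j!}\,dt .$$
The integrals pair two bases of the polynomials of degree less than $k_0$ in the inner product of $L^2(0,1)$. They therefore form an invertible matrix. Hence, for large $d$, the matrix $(B_{l+j})$ has a uniformly bounded inverse.

The Taylor coefficients of $F$ have modulus at most one. So a linear combination of the $H_l$ with bounded real coefficients matches the first $k_0$ of them. ∎

## Appendix B: Proof of Theorem 11

Step 1 and the first case of Step 3 in Section 3.5.1 use only the number and location of the poles. They apply unchanged to (2) and give the lower bound.

For the upper bound, we first build a network of $d+2$ agents for $(J,C)$, with $d$ large. Let $u=2d$, and choose $L$ and $L'$ with
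$$P_L=\operatorname{diag}\big((s+u)^{\kappa_i}\big),\qquad VL'=\operatorname{diag}\big((s+u)^{\kappa_i-1}\big).$$
Put $\Psi=(sI-J+LC)^{-1}$ and $S=I-CR_L=P_L^{-1}D$. Then $C\Psi L'=I/(s+u)$.

By (6), $|R_L|\le c$ on the unit disc. Lemma 8, with all $u_l=u$, gives $H$ with $H-R_L=O(s^n)$ and $|H|\le c/(1+|s|)$ on $\mathcal U$. Define
$$W=\Psi^{-1}(H-R_L)S^{-1}=(\Psi^{-1}H-L)D^{-1}P_L .$$
This function is proper, and its only pole is at $-u$, of order at most $d$. It is bounded by $d^c$ on $\mathcal U\cap\{|s|\ge1\}$, and hence on $\mathcal U$. So $W$ is a polynomial of degree at most $d$ in $\zeta=(s-u)/(s+u)$, with coefficients bounded by $d^c$.

Let $\phi_0=1$, and let $\phi_k=\zeta^{k-1}/(s+u)$ be the Laguerre filters. Since $\zeta^k=1-2u\sum_{l=1}^k\phi_l$, we can write $W=\sum_{k=0}^dW_k\phi_k$ with real matrices $|W_k|\le d^c$.

Put $\eta_0=y-C\xi_0$ and $\eta_k=-C\xi_k$ for $k\ge1$, and consider
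$$\begin{aligned}
\dot\xi_0&=J\xi_0+L\eta_0,\\
\dot\xi_k&=J\xi_k+L\eta_k-L'\Big(\eta_0-2u\sum_{l=1}^{k-1}\eta_l\Big),\qquad1\le k\le d,\\
\dot\xi_{d+1}&=J\xi_{d+1}+L\eta_{d+1}+\sum_{l=0}^dW_l\eta_l .
\end{aligned}$$
This system is block triangular, with all eigenvalues at $-u$. By induction, the transfer function from $y$ to $\eta_k$ is $\phi_kS$ for $k\le d$. The transfer function from $y$ to $\xi_0+\xi_{d+1}$ is therefore $R_L+\Psi WS=H$.

Let $\mathbf e_0,\dots,\mathbf e_{d+1}$ be the standard basis of $\mathbb R^{d+2}$, and let $U$ have columns
$$\mathbf 1,\quad \mathbf e_1-\mathbf e_0,\quad\dots,\quad\mathbf e_d-\mathbf e_0,\quad \mathbf 1+\mathbf e_{d+1}-\mathbf e_0 .$$
It is invertible, with $|U|,|U^{-1}|\le cd$. Set $\hat x=(U\otimes I)\xi$. The blocks of $(U\otimes I)\eta$ are then $y-C\hat x_i$, and the average of the $\hat x_i$ is $\xi_0+\xi_{d+1}$. In these coordinates the system has the form (2), with rate $d$, gains at most $d^c$, and noise gain $\|H\|\le c$.

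Finally, take $d=\min\{N-2,\lfloor\sigma\rfloor\}$ and apply (7) with $b=\sigma/d$. If this $d$ is too small for the construction, the single observer of Section 3.5.2 already meets the bound. ∎
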